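# Pairwise independence, prime powers, and the null model for molecular codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fung, Carrière and Blumberg score a molecular codebook by its partition cardinality and partition entropy on $k$ random genes. Their null model makes all cell types mutually independent. We ask whether the null values already follow when cell types are independent only in pairs.

The answer is arithmetic. Fix the frequencies of the expression levels, and let $k$ and the number of cell types tend to infinity at arbitrary rates. Pairwise independence forces the null asymptotics, in relative error, if and only if the frequencies are not all powers of one prime. Thus it suffices for binary codes of every fixed density except $1/2$, and for $q$ equally frequent levels exactly when $q$ is not a prime power. Four-wise independence always suffices. These results rest on a Poisson limit theorem for intersections of pairwise independent random sets, which we deduce from the growth rate theorem for matroids.

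## 1. Introduction

To interpret a statistic against a null model, one should know which features of that model the statistic responds to. For molecular codes, [Fung et al., 2024] introduced the *partition cardinality* $\mathfrak z$ and the *partition entropy* $\mathfrak h$, which record how finely $k$ random genes divide a collection of cell types. They computed both for a Bernoulli matrix and used them to study diversity of higher order than frequencies and co-occurrences.

Both statistics depend on the joint expression of arbitrarily large groups of cell types. One therefore expects that a codebook can agree with the null model on every pair of cell types and still have different statistics. This does happen when each gene is expressed in half of the cell types. We show that, asymptotically, it cannot happen at any other fixed density. The reason becomes visible when more expression levels are allowed: it can happen with $2,3,4,5,7,8$ or $9$ equally frequent levels, but not with $6$ or $10$.

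Our results are as follows. Densities and level frequencies are fixed throughout.

1. The intersection of many independent random sets, each pairwise independent with density $\theta$, has an asymptotically Poisson size when its mean is of constant order, provided $1/\theta$ is not a prime power. Every prime power is a true exception (Theorem 4).
2. If the level frequencies are not all powers of one prime, then pairwise independence up to an error $o(1/k)$ determines $\mathfrak z$, $1-\mathfrak z$ and $1-\mathfrak h$ up to a factor $1+o(1)$ (Theorem 7). This tolerance is sharp.
3. If the frequencies are all powers of one prime, each of the three conclusions can fail under exact pairwise independence (Theorem 8). Four-wise independence restores them.

**Related work.** For a single random set, the consequences of limited independence have been studied in detail [Benjamini et al., 2012, Ramachandra and Natarajan, 2020], and they fall far short of a Poisson law. For example, among $N$ pairwise independent events of probability $1/N$, the chance that exactly one occurs can be as small as $1/N$ [Pinelis, 2021]. Similarly, universal hash functions [Carter and Wegman, 1979] can have loads very unlike those of random functions [Alon et al., 1999]. [Mitzenmacher and Vadhan, 2008] recover random behaviour when the keys carry enough entropy. In hashing terms, our keys are arbitrary and the hash value is a string of independently chosen digits.

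The closest limit theorems we know concern random lattices in high dimension [Rogers, 1956] and sets assembled by the Chinese remainder theorem [Granville and Kurlberg, 2008]. They use information about correlations of every order, whereas we assume only the second. Our proof uses the theorem of [Geelen et al., 2009]. The strategy of extracting a combinatorial geometry from the failure of a power saving appears, for algebraic varieties, in [Bays and Breuillard, 2018], following Hrushovski. Matroids also arise from probability distributions in ideal secret sharing [Brickell and Davenport, 1991].

## 2. Pairwise independent codebooks need not follow the null model

**2.1. Codebooks and their statistics.** Fix a finite set $\Sigma$ of at least two expression levels and a probability vector $\pi=(\pi_s)_{s\in\Sigma}$ with positive entries. The binary case of density $p$ is $\pi=(1-p,p)$.

A *codebook* on $N$ cell types is a probability measure $\mu$ on $\Sigma^N$. An expression matrix gives such a measure by choosing a column uniformly.

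**Definition 1** ([Fung et al., 2024], for binary $\Sigma$). Form an $N\times k$ matrix from $k$ independent columns with law $\mu$. For $y\in\Sigma^k$, let $X_y$ be the number of rows equal to $y$. Set
$$
\mathfrak z(\mu,k)=\frac1N\sum_y\Pr(X_y\ge1),\qquad
\mathfrak h(\mu,k)=\frac{-1}{\log_2N}\sum_y\mathbb E\Big[\frac{X_y}N\log_2\frac{X_y}N\Big].
$$

The *null model* is $\mu_0=\pi^{\otimes N}$, and we write $\mathfrak z_0,\mathfrak h_0$ for its statistics. In the binary case they are given by the formulas in [Fung et al., 2024, Theorem 5].

**Definition 2.** Let $\delta_t(\mu)$ be the largest total variation distance between $\pi^{\otimes t}$ and the joint law of $t$ distinct coordinates under $\mu$. The codebook is *$t$-wise independent* if $\delta_t(\mu)=0$.

**2.2. Affine codebooks.** Let $q$ be a prime power. Take the points of $\mathbb F_q^k$ as cell types and the affine functions $\mathbb F_q^k\to\mathbb F_q$ as genes. This codebook is pairwise independent, and $\mathfrak z=\mathbb E q^{-\kappa}$, where $\kappa$ is the corank of a random $k\times k$ matrix over $\mathbb F_q$. As $k\to\infty$, this tends to $0.610\ldots$ for $q=2$ and to $0.702\ldots$ for $q=3$. The null value tends to $1-e^{-1}=0.632\ldots$.

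So higher-order dependence can lower or raise the partition cardinality. These examples use finite fields, and the question is whether examples exist at the frequencies that finite fields do not supply.

## 3. Repeated intersections are Poisson unless the inverse density is a prime power

**3.1. The limit theorem.** A random subset $A$ of a finite set $V$ is *$t$-wise independent with density* $\theta\in(0,1)$ if
$$
w(U):=\Pr(U\subseteq A)=\theta^{|U|}\qquad\text{whenever }|U|\le t.
$$

**Definition 3.** Such a set is *admissible* if either

- it is pairwise independent and $1/\theta$ is not a prime power, or
- it is four-wise independent.

The first case includes every $\theta$ for which $1/\theta$ is not an integer. Write $(x)_n=x(x-1)\cdots(x-n+1)$.

**Theorem 4.** *Fix $\theta\in(0,1)$ and $\Lambda\ge1$. Let $A_1,\dots,A_m$ be mutually independent random subsets of an $N$-element set, each with density $\theta$. Suppose $\lambda=N\theta^m\in[1/\Lambda,\Lambda]$, and let $X=|A_1\cap\dots\cap A_m|$.*

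*(a) If every $A_h$ is admissible, then for each $n\ge1$,*
$$
|\mathbb E(X)_n-\lambda^n|\le Ce^{-cm},
$$
*where $C,c>0$ depend only on $\theta,\Lambda,n$. Consequently $d_{TV}(X,\mathrm{Poi}(\lambda))\le\eta(m)$, for a function $\eta(m)\to0$ that depends only on $\theta$ and $\Lambda$.*

*(b) If $1/\theta$ is a power of a prime $\ell$, then for every $m$ there are identically distributed $A_h$, each pairwise independent, for which $\lambda=1$ and $X$ is always zero or a power of $\ell$. For $\ell=2$, each $A_h$ can be taken three-wise independent.*

The sets in (a) need not have the same law.

**3.2. Circuits.** The obstruction to a Poisson law is an abundance of configurations in which $r$ independent points force one more point into the set.

**Definition 5.** Let $r\ge2$. A tuple $(v_0,\dots,v_r)\in V^{r+1}$ is an *$(r,\varepsilon)$-circuit* of $A$ if
$$
\big|w(v_I)-\theta^{\min(|I|,r)}\big|\le\varepsilon\qquad\text{for all }I\subseteq\{0,\dots,r\},
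$$
where $v_I=\{v_i:i\in I\}$.

For the zero set of a random affine function on $\mathbb F_3^d$, every line is a $(2,0)$-circuit, so there are of order $N^2$ of them. Admissible sets have far fewer.

**Theorem 6.** *For each $\theta\in(0,1)$ and $r\ge2$ there are $\varepsilon>0$ and $N_0$ such that every admissible set of density $\theta$ on $N\ge N_0$ points has at most $N^{r-\varepsilon}$ $(r,\varepsilon)$-circuits.*

All proofs are in the appendix. The main step shows that $N^{r-o(1)}$ circuits would produce matroids that have superquadratically many points and carry a random subset with inclusion probabilities $\theta^{\mathrm{rank}}$. Matroids this dense have long lines or large projective geometries as minors. Nonnegativity of probabilities rules out the lines, and permits the projective geometries only if $1/\theta$ is a power of the field size.

## 4. Pairwise independence gives the null values outside an arithmetic family

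Call $\pi$ *exceptional* if there is a prime $\ell$ such that every $\pi_s$ is an integer power of $\ell$. Thus $(\frac12,\frac14,\frac14)$ is exceptional and $(\frac12,\frac13,\frac16)$ is not.

**Theorem 7.** *Fix $\pi$. Consider any sequence of codebooks $\mu$ and integers $k$ with $N\to\infty$, $k\to\infty$ and $k\,\delta_2(\mu)\to0$. Suppose that $\pi$ is not exceptional, or that $\delta_4(\mu)\to0$. Then*
$$
\frac{\mathfrak z(\mu,k)}{\mathfrak z_0}\to1,\qquad
\frac{1-\mathfrak z(\mu,k)}{1-\mathfrak z_0}\to1,\qquad
\frac{1-\mathfrak h(\mu,k)}{1-\mathfrak h_0}\to1. \tag{1}
$$

No relation between $N$ and $k$ is assumed. In particular, (1) holds when the quantities being compared are exponentially small.

**Theorem 8.** *Let $\pi$ be exceptional, with prime $\ell$. For each ratio in (1) there is a sequence of pairwise independent expression matrices, with $N,k\to\infty$, along which that ratio stays bounded away from $1$. For $\ell=2$, the matrices can be taken three-wise independent.*

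**Corollary 9.**

*(a) For binary codebooks of fixed density $p\in(0,1)$, the least $t$ for which $t$-wise independence forces (1) as $N,k\to\infty$ is $2$ if $p\ne1/2$, and $4$ if $p=1/2$.*

*(b) For $q$ equally frequent levels, pairwise independence forces (1) if and only if $q$ is not a prime power.*

In (a), the value $t=1$ is excluded by codebooks whose columns are constant. As an instance of (b), every sequence of pairwise independent codebooks with ten equally frequent levels and $N=10^k$ has $\mathfrak z\to1-e^{-1}$. The first two moments of the $X_y$ alone only place $\mathfrak z$ between $1/2$ and $1$.

**Remark 10.** The tolerance $o(1/k)$ is sharp. Fix $a>0$, and replace a null column, with probability $a/k$, by a constant column whose level has law $\pi$. Then every $\delta_t$ is at most $a/k$. If $N$ grows fast enough, all possible words appear with probability tending to one, and
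$$
\mathfrak z/\mathfrak z_0=\Big(1-\frac ak+\frac a{k|\Sigma|}\Big)^k+o(1)\to e^{-a(1-1/|\Sigma|)}<1.
$$

## 5. Discussion

For sparse binary codes of fixed density, agreement with the null values says little about mutual independence. Take the zero sets of affine functions on $\mathbb F_3^d$ as genes. Any two cell types expressing a gene force a third to express it, yet this binary codebook satisfies (1). In the other direction, a persistent departure from (1) at density $p\ne1/2$ implies that the joint law of some pair of cell types differs from the null by at least a constant multiple of $1/k$.

These statements are asymptotic. The proofs use compactness and give no numerical guarantee for the 118 neuron classes of *C. elegans*. They also concern only codebooks whose pair frequencies are close to the null. One case of the classification remains open: when the frequencies are powers of an odd prime, pairwise independence is insufficient and four-wise independence is sufficient, but we have not settled three-wise independence.

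## Appendix A. Proofs

### A.1. Proof of Theorem 6

Let $A\subseteq V$ be pairwise independent with density $\theta$, and let $N=|V|$. Call $v\in V$ *$\gamma$-generic over* $U\subseteq V$ if
$$
|w(U\cup\{v\})-\theta w(U)|\le\gamma .
$$

**Lemma 11.** *For every $U$, at most $\gamma^{-2}$ points fail to be $\gamma$-generic over $U$.*

*Proof.* The variables $\xi_v=1_{v\in A}-\theta$ are orthogonal and have norm at most one. The inner product of $\xi_v$ with $1_{U\subseteq A}$ is $w(U\cup\{v\})-\theta w(U)$. Apply Bessel's inequality. ∎

For $\varepsilon\le\theta^r(1-\theta)/4$, circuits have two properties.

- **(C1)** Any $r$ entries of an $(r,\varepsilon)$-circuit leave $O_{\theta,r}(1)$ choices for the remaining entry. This follows from Lemma 11 with $\gamma=\theta^r(1-\theta)/2$.
- **(C2)** The probability that $A$ contains $r$ specified entries but misses the remaining one is at most $2\varepsilon$.

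Let $\mathcal M_\theta$ be the class of finite matroids, with rank function $\rho$, whose ground set has a random subset $R$ satisfying
$$
\Pr(I\subseteq R)=\theta^{\rho(I)}\qquad\text{for all }I.
$$
We use the following form of the growth rate theorem.

**Theorem 12** ([Geelen et al., 2009]). *Every minor-closed class of matroids satisfies at least one of the following.*

1. *For some constant $c$, its simple members of rank $j$ have at most $cj^2$ elements, for all $j$.*
2. *For some prime power $q$, it contains all $\mathbb F_q$-representable matroids.*
3. *It contains all simple matroids of rank two.*

**Lemma 13.** *If $1/\theta$ is not a prime power, there is $c_\theta$ such that every simple matroid of rank $j$ in $\mathcal M_\theta$ has at most $c_\theta j^2$ elements.*

*Proof.* The class is minor-closed. Deleting an element corresponds to restricting $R$, and contracting it corresponds to conditioning on its membership in $R$.

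Put $x=1/\theta$. For $M\in\mathcal M_\theta$, inclusion–exclusion gives
$$
0\le\Pr(R=\emptyset)=\sum_I(-1)^{|I|}\theta^{\rho(I)}=\theta^{\rho(M)}\chi_M(x),
$$
where $\chi_M$ is the characteristic polynomial. (This is the computation behind the critical theorem of [Crapo and Rota, 1970].)

The $n$-point line has $\chi(x)=(x-1)(x-n+1)$, which is negative for $n>x+1$. This excludes outcome 3 of Theorem 12. For any prime power $q$, there is $i\ge0$ with $q^i<x<q^{i+1}$. The projective geometry of rank $i+2$ over $\mathbb F_q$ has
$$
\chi(x)=(x-1)(x-q)\cdots(x-q^{i+1})<0 .
$$
This excludes outcome 2. ∎

The next lemma produces members of $\mathcal M_\theta$.

**Lemma 14.** *Fix $n\ge j\ge1$. Consider a sequence of pairwise independent sets of density $\theta$ with $N\to\infty$. Suppose that $\mathcal F\subseteq V^n$ has size at least $N^{j-o(1)}$, and that $w(v_{[n]})\ge\theta^j-o(1)$ uniformly for $v\in\mathcal F$. Then there are a matroid in $\mathcal M_\theta$ on $[n]$, of rank $j$, and tuples $v\in\mathcal F$ along a subsequence, such that*
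$$
w(v_I)\to\theta^{\rho(I)}\qquad\text{for every }I\subseteq[n].
$$

*Proof.* Put $\gamma=1/\log N$. Given an ordering of $[n]$, reveal the entries of a tuple in that order. Call a step generic if the new entry is $\gamma$-generic over the earlier entries. By Lemma 11, the number of tuples with fewer than $j$ generic steps in some ordering is at most
$$
n!\,2^nN^{j-1}(\log N)^{2n}.
$$
For large $N$ this is less than $|\mathcal F|$. Choose $v\in\mathcal F$ with at least $j$ generic steps in *every* ordering.

Pass to a subsequence on which the positions of the generic steps are constant for each ordering, and on which $\{i:v_i\in A\}$ converges in law to a random set $R$. Write $W(I)=\Pr(I\subseteq R)$. Then $W(I)\ge W([n])\ge\theta^j>0$.

Along any ordering, the successive ratios $W(I\cup\{i\})/W(I)$ are at most one, at least $j$ of them equal $\theta$, and their product is at least $\theta^j$. Hence exactly $j$ of them equal $\theta$ and the others equal one.

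Every pair $(I,i)$ with $i\notin I$ occurs in some ordering. So $\rho=\log_\theta W$ has increments in $\{0,1\}$, with $\rho(\emptyset)=0$ and $\rho([n])=j$. If $\rho(I\cup\{i\})=\rho(I)$, then $I\subseteq R$ implies $i\in R$ almost surely, and therefore $\rho(J\cup\{i\})=\rho(J)$ for every $J\supseteq I$. Thus $\rho$ is submodular. It is a matroid rank function, and $R$ shows that the matroid lies in $\mathcal M_\theta$. ∎

*Proof of Theorem 6.* Suppose first that $1/\theta$ is not a prime power. If the theorem fails, there is a sequence with $N\to\infty$, $\varepsilon\to0$, and at least $N^{r-o(1)}$ $(r,\varepsilon)$-circuits. Put $\gamma=1/\log N$.

*The case $r\ge3$.* Fix an integer $t$ with $t^r>c_\theta(rt)^2$. Let $\mathcal H\subseteq V^r$ consist of the tuples that can be completed to a circuit. By (C1), its density $\alpha$ is $N^{-o(1)}$.

Consider arrays $(x_{i,a})\in V^{r\times t}$ all of whose $t^r$ transversals $(x_{1,a_1},\dots,x_{r,a_r})$ lie in $\mathcal H$. Applying Jensen's inequality once in each of the $r$ coordinates, as in [Erdős, 1964], shows that there are at least $\alpha^{t^r}N^{rt}=N^{rt-o(1)}$ such arrays.

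Fix an order of the array positions, and discard the arrays that have a nongeneric step. Lemma 11 bounds their number by $rtN^{rt-1}\log^2N$. Each remaining array lies in $A$ with probability $\theta^{rt}+o(1)$. Append to it one completing point for each transversal. By (C2), this lowers the probability by at most $2t^r\varepsilon$.

Lemma 14, with $j=rt$, now gives a matroid in $\mathcal M_\theta$. In this matroid the array positions form a basis, and each appended position forms a circuit with its transversal. The $t^r$ appended elements are therefore nonloops whose fundamental circuits meet the basis in distinct sets, so no two of them are parallel. They form a simple restriction with $t^r$ elements and rank at most $rt$. This contradicts Lemma 13.

*The case $r=2$.* By Cauchy–Schwarz, there are at least $N^{3-o(1)}$ tuples $(z,u_1,u_2,u_3,u_4)$ for which $(z,u_1,u_2)$ and $(z,u_3,u_4)$ are both circuits. Discard those in which $u_3$ is not $\gamma$-generic over $\{u_1,u_2\}$. By (C1) and Lemma 11, there are $O(N^2\log^2N)$ of these.

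In a remaining tuple, $w(\{u_1,u_2,u_3\})=\theta^3+o(1)$. By (C2), any three of the $u_i$ force first $z$ and then the fourth $u_i$ into $A$, outside an event of probability $4\varepsilon$. Hence all four triples, and the quadruple itself, have inclusion probability $\theta^3+o(1)$.

The $u_i$ are distinct, since otherwise some triple would have inclusion probability at least $\theta^2$. By pairwise independence, $(u_1,\dots,u_4)$ is thus a $(3,o(1))$-circuit. Each such quadruple arises from $O(1)$ values of $z$, so there are $N^{3-o(1)}$ of them. This contradicts the case $r=3$.

*Four-wise independent sets.* Now let $\theta$ be arbitrary. The products $\xi_u\xi_v$, indexed by unordered pairs of distinct points, are orthogonal. For an $(r,\varepsilon)$-circuit with $\varepsilon$ small, we have $v_0\ne v_1$, and $U=\{v_2,\dots,v_r\}$ satisfies
$$
\mathbb E[1_{U\subseteq A}\,\xi_{v_0}\xi_{v_1}]\ge\theta^r(1-\theta)-4\varepsilon .
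$$
By Bessel's inequality, each $U$ allows $O(1)$ pairs $(v_0,v_1)$. So there are $O(N^{r-1})$ circuits. ∎

### A.2. Proof of Theorem 4

*Proof of (a).* Fix $n$. Implied constants depend only on $\theta,\Lambda,n$. We may assume that $m$ is large, since $N$ is bounded when $m$ is. Choose $\varepsilon\in(0,1)$ for which Theorem 6 holds for all $2\le r<n$. Put
$$
\gamma=e^{-\tau m},\qquad K=m\gamma^{-2},
$$
where $\tau>0$ is a small constant chosen below.

Write $w_h(U)=\Pr(U\subseteq A_h)$, so that
$$
\mathbb E(X)_n=n!\sum_{|T|=n}\ \prod_{h=1}^m w_h(T). \tag{2}
$$
In this proof, *generic* means $\gamma$-generic for every $A_h$. At most $K$ points are nongeneric over any given set. Call $T$ *free* if each $v\in T$ is generic over every subset of $T\setminus\{v\}$. A free set satisfies $|w_h(T)-\theta^{|T|}|\le|T|\gamma$ for all $h$.

All but $O(KN^{n-1})$ tuples in $V^n$ have distinct entries forming a free set. So the free sets contribute
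$$
\lambda^n+O(m\gamma+K/N)
$$
to (2).

Any other $T$ contains a minimal nonfree subset $D$. Write $|D|=r+1$. Pairwise independence gives $r\ge2$. By minimality, some $v\in D$ is nongeneric over $D\setminus\{v\}$, so there are at most $KN^r$ possible sets $D$ of this size. All proper subsets of $D$ are free, and hence $w_h(D)\le\theta^r+n\gamma$.

Build $T$ from $D$ by adding one point at a time, and let $g$ be the number of generic steps. For given $D$ and $g$, there are $O(N^gK^{n-r-1})$ choices of $T$, and each satisfies
$$
w_h(T)\le\theta^gw_h(D)+n\gamma\qquad\text{for all }h.
$$
For each of the boundedly many pairs $(r,g)$, there are two cases.

- Suppose $w_h(D)\le\theta^r-\varepsilon$ for every $h$. The total contribution of such $T$ is
$$
O\Big(K^nN^{r+g}\big((1-\varepsilon)\theta^{r+g}+n\gamma\big)^m\Big)=O\big(K^n(1-\varepsilon)^m\big).
$$
- Suppose $w_h(D)>\theta^r-\varepsilon$ for some $h$. Since $n\gamma\le\varepsilon$, any ordering of $D$ is an $(r,\varepsilon)$-circuit of $A_h$. By Theorem 6 there are at most $mN^{r-\varepsilon}$ such sets $D$. The total contribution is
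$$
O\Big(K^nN^{r+g-\varepsilon}\big(\theta^{r+g}+2n\gamma\big)^m\Big)=O\big(K^n\theta^{\varepsilon m}\big).
$$

Since $K^n=m^ne^{2\tau nm}$, all the errors are exponentially small once $\tau$ is small enough. This proves the moment bound.

Along any sequence of instances with $m\to\infty$ and $\lambda$ convergent, the method of moments gives a Poisson limit. For integer-valued variables this convergence holds in total variation. Compactness of $[1/\Lambda,\Lambda]$ gives the uniform bound $\eta(m)$. ∎

*Proof of (b).* Write $\theta=\ell^{-b}$ and $V=\mathbb F_\ell^{bm}$. Let the $A_h$ be the zero sets of independent uniform affine maps $V\to\mathbb F_\ell^b$. Such a map takes independent uniform values at affinely independent points. Any two distinct points are affinely independent, and so are any three when $\ell=2$. The intersection of the $A_h$ is empty or an affine subspace. ∎

### A.3. Proof of Theorem 7

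**Lemma 15.** *If $\pi$ is not exceptional, then some $1/\pi_s$ is not a prime power.*

*Proof.* Suppose all the $1/\pi_s$ are prime powers, and let $\ell$ be one of the primes that occur. Let $u>0$ be the sum of those $\pi_s$ that are powers of $\ell$. The denominator of $u$ is a power of $\ell$, while that of $1-u$ is prime to $\ell$. So $u$ is an integer, hence $u=1$, and $\pi$ is exceptional. ∎

Fix such a level $s$, or an arbitrary level if $\delta_4\to0$, and put $\theta=\pi_s$. Define
$$
f_1(x)=1_{x\ge1},\qquad f_2(x)=x-f_1(x),\qquad f_3(x)=x\log_2x,
$$
and let $Z_i=\sum_y\mathbb Ef_i(X_y)$. Then
$$
Z_1=N\mathfrak z,\qquad Z_2=N(1-\mathfrak z),\qquad Z_3=(1-\mathfrak h)N\log_2N .
$$

Put $\pi_y=\prod_h\pi_{y_h}$ and $\lambda_y=N\pi_y$. Since $k\delta_2\to0$, a given row matches $y$ with probability $(1+o(1))\pi_y$, and two given rows both match with probability $(1+o(1))\pi_y^2$. Therefore
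$$
\mathbb EX_y\sim\lambda_y,\qquad\mathbb E(X_y)_2\sim\lambda_y^2, \tag{3}
$$
uniformly over all words of length at most $k$.

Let $F_i(\lambda)=\mathbb Ef_i(\mathrm{Poi}(\lambda))$. On $(0,\infty)$,
$$
F_1\asymp\min(\lambda,1),\qquad F_2\asymp\min(\lambda^2,\lambda),\qquad F_3\asymp\lambda\log(1+\lambda). \tag{4}
$$
It follows from (3) that, for every word $y$,
$$
\mathbb Ef_i(X_y)=O(F_i(\lambda_y)). \tag{5}
$$
For $i=1,2$, use $f_1(x)\le\min(x,1)$ and $f_2(x)\le\min((x)_2,x)$. For $i=3$, use Jensen's inequality in the form $\mathbb Ef_3(X)\le\mathbb EX\cdot\log_2(\mathbb EX^2/\mathbb EX)$.

**Lemma 16.** *Consider a sequence of words $y$, of length at most $k$, in which the number of occurrences of $s$ tends to infinity.*

*(a) If $\lambda_y\to\lambda\in(0,\infty)$, then $X_y$ converges in law to $\mathrm{Poi}(\lambda)$.*

*(b) Without any assumption on $\lambda_y$, we have $\mathbb Ef_i(X_y)\sim F_i(\lambda_y)$ for $i=1,2,3$.*

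*Proof of (a).* Fix $L$, and set aside $L$ positions at which $y$ equals $s$. Let $B$ be the set of rows that match $y$ at all the other positions. By (3), the variable $\lambda'=\theta^L|B|$ has mean $\lambda+o(1)$ and variance $\lambda\theta^L+o(1)$.

Condition on $B$, and suppose $\lambda'\in[\lambda/2,2\lambda]$. Then $X_y$ is the size of the intersection of $L$ independent random subsets of $B$, and $|B|$ is bounded. Their laws satisfy the equations defining admissibility up to a uniform error $o(1)$. The laws on the subsets of a fixed finite set form a compact simplex, so each of these laws is within total variation distance $o(1)$ of an admissible one, uniformly in $B$.

By Theorem 4, the conditional law of $X_y$ is within $\eta(L)+o(1)$ of $\mathrm{Poi}(\lambda')$. That law is in turn within $|\lambda'-\lambda|$ of $\mathrm{Poi}(\lambda)$. Averaging over $B$ and using Chebyshev's inequality gives
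$$
\limsup d_{TV}(X_y,\mathrm{Poi}(\lambda))\le\eta(L)+O_\lambda(\theta^{L/2}).
$$
Now let $L\to\infty$. ∎

*Proof of (b).* By passing to subsequences, assume $\lambda_y\to\lambda\in[0,\infty]$.

If $0<\lambda<\infty$, use (a). The variables $f_i(X_y)$ are uniformly integrable by (3), because $f_i(x)=o(x^2)$.

If $\lambda=\infty$, then $X_y/\lambda_y\to1$ in $L^2$ by (3). The three expectations are asymptotic to $1$, $\lambda_y$ and $\lambda_y\log_2\lambda_y$ respectively, as are their Poisson counterparts.

Suppose $\lambda=0$. The claim for $f_1$ follows from (3) and $x-\binom x2\le f_1(x)\le x$. For $i=2,3$ and integers $x\ge0$,
$$
f_i(2)\,1_{x=2}\le f_i(x)\le f_i(2)\binom x2 .
$$
So it suffices to prove $\Pr(X_y=2)\ge(1-o(1))\lambda_y^2/2$.

Fix $\beta\in(0,1)$. Reorder the positions so that the letters $s$ come first, and let $y'$ be the shortest prefix with $\lambda_{y'}\le\beta$. Then $\lambda_{y'}>\beta\min_u\pi_u$. Since $N\to\infty$, the length of $y'$ tends to infinity, and hence so does its number of letters $s$. Applying (a) along subsequences gives
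$$
\Pr(X_{y'}=2)\ge(e^{-\beta}-o(1))\lambda_{y'}^2/2 .
$$
Given the two rows that match $y'$, both match the rest of $y$ with probability $(1+o(1))(\lambda_y/\lambda_{y'})^2$. Thus $\Pr(X_y=2)\ge(e^{-\beta}-o(1))\lambda_y^2/2$. Let $\beta\to0$. ∎

*Proof of Theorem 7.* Call $y\in\Sigma^k$ *bad* if it has fewer than $\sqrt k$ letters $s$. Lemma 16(b) holds for every sequence of words that are not bad, so it holds uniformly over those words.

A bad word has at least $k-\sqrt k$ positions that can be changed to $s$. Each resulting word arises from at most $|\Sigma|(\sqrt k+1)$ such changes. By (4), one change alters $F_i(\lambda_y)$ by a bounded factor. Double counting gives
$$
\sum_{y\text{ bad}}F_i(\lambda_y)=O(k^{-1/2})\sum_yF_i(\lambda_y).
$$
Together with (5), this shows that $Z_i\sim\sum_yF_i(\lambda_y)$. The null model also satisfies the hypotheses, so it has the same asymptotics. This proves (1). ∎

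### A.4. Proof of Theorem 8

*The construction.* Write $\pi_s=\ell^{-b_s}$ and $b=\max_sb_s$. By Kraft's theorem, there is a complete prefix code over $\mathbb F_\ell$ with word lengths $b_s$. Index the rows by $v\in\mathbb F_\ell^d$ and the columns by the affine maps $\phi:\mathbb F_\ell^d\to\mathbb F_\ell^b$. The entry at $(v,\phi)$ is the level whose codeword is a prefix of $\phi(v)$. As in Theorem 4(b), this matrix is pairwise independent, and three-wise independent if $\ell=2$.

*The law of one block.* Suppose $\pi_y=\ell^{-n}$, and put $\lambda=\ell^{d-n}$. Then $X_y$ counts the solutions of $n$ independent uniform affine equations in $d$ unknowns. Let $\kappa$ be the dimension of the left kernel of their coefficient matrix. Given $\kappa$, we have $X_y=\lambda\ell^\kappa$ with probability $\ell^{-\kappa}$, and $X_y=0$ otherwise.

Let $d,n\to\infty$ with $d-n=j$ fixed. By the standard count of matrices of given rank, $\kappa$ converges in law. Hence $X_y$ converges to a variable $Y_j$. By uniform integrability, $\mathbb EY_j=\lambda$ and $\mathbb Ef_i(X_y)\to\mathbb Ef_i(Y_j)$.

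Counting nonzero vectors and independent pairs in the left kernel gives, in the limit,
$$
\mathbb E(\ell^\kappa-1)=\lambda^{-1},\qquad\mathbb E\big[(\ell^\kappa-1)(\ell^\kappa-\ell)\big]\le\lambda^{-2}.
$$
So as $j\to\infty$, both $\Pr(\kappa=1)$ and $\mathbb E\kappa$ equal $1/((\ell-1)\lambda)+O(\lambda^{-2})$. It follows that $\Pr(Y_j=0)\ge\frac12\Pr(\kappa=1)>e^{-\lambda}$ for large $j$, and that
$$
\mathbb E[Y_j\ln Y_j]-\lambda\ln\lambda=\lambda\ln\ell\cdot\mathbb E\kappa\to\frac{\ln\ell}{\ell-1}.
$$
For a Poisson variable the corresponding limit is $1/2$, whereas $\ln\ell/(\ell-1)$ is irrational. Thus, for each $i$, the sequence
$$
\Delta_i(j)=\mathbb Ef_i(Y_j)-F_i(\ell^j),\qquad j\in\mathbb Z,
$$
is not identically zero.

*The discrepancies do not cancel.* Fix $i$. By (4) and (5), the series $\sum_j\ell^{-\sigma j}\Delta_i(j)$ converges absolutely for $\sigma\in(0,1)$ if $i=1$, and for $\sigma\in(1,2)$ if $i=2,3$. It is a nonzero Laurent series in $\ell^{-\sigma}$, so we can fix $\sigma$ in that interval at which it does not vanish.

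Let $Z_i(d,k)$ be the value of $Z_i$ for our matrix, and let $Z_i^0(d,k)$ be its null value with $N=\ell^d$. Since $\ell^{-\sigma d}=\pi_y^\sigma\lambda_y^{-\sigma}$,
$$
\sum_{d\ge k/2}\ell^{-\sigma d}Z_i(d,k)=\sum_y\pi_y^\sigma\sum_{d\ge k/2}\lambda_y^{-\sigma}\,\mathbb Ef_i(X_y).
$$
Every word has $n\ge k$, so in the inner sum $j=d-n$ ranges over a set containing all integers $j\ge-k/2$. By (5) and dominated convergence, as $k\to\infty$ the inner sum tends, uniformly in $y$, to
$$
S=\sum_{j\in\mathbb Z}\ell^{-\sigma j}\,\mathbb Ef_i(Y_j).
$$
For the null model the block sizes are binomial, and the same argument gives the limit $S_0=\sum_j\ell^{-\sigma j}F_i(\ell^j)>0$. By the choice of $\sigma$,
$$
\frac{\sum_{d\ge k/2}\ell^{-\sigma d}Z_i(d,k)}{\sum_{d\ge k/2}\ell^{-\sigma d}Z_i^0(d,k)}\longrightarrow\frac S{S_0}\ne1 .
$$
The left side is a weighted average of the ratios $Z_i(d,k)/Z_i^0(d,k)$. Hence, for every large $k$, some $d\ge k/2$ satisfies
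$$
\left|\frac{Z_i(d,k)}{Z_i^0(d,k)}-1\right|\ge\frac12\left|\frac S{S_0}-1\right| .
$$
These pairs $(d,k)$ give the required sequence. ∎
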